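# Evenly convex strict epigraphs, uniform approximation, and the dimension of the dual space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an evenly convex function on a separated real topological vector space $X$ can be approximated, uniformly on $X$, by functions whose strict epigraph is evenly convex. We prove that this is possible for every evenly convex function if and only if $\dim X^*\le 3$. In particular, every proper lower semicontinuous convex function on $\mathbb R^3$ is a uniform limit of convex functions that are subdifferentiable on their whole domain, whereas on $\mathbb R^4$ there is one at infinite uniform distance from all such functions. We apply these results to the problem of obtaining strong duality at all feasible parameters by a small change of the objective.

**Keywords:** Evenly convex function, strict epigraph, subdifferential, uniform approximation, strong duality.

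**Mathematics Subject Classification (2020):** 52A41, 26B25, 41A30, 90C46.

## 1 Introduction

Following Fenchel [5], a set is called *evenly convex* if it is an intersection of open half-spaces. Functions with evenly convex epigraph were studied in [7]. Vicente-Pérez and Volle [9] considered the stronger requirement that the *strict* epigraph be evenly convex, and showed that it amounts to even convexity together with subdifferentiability wherever the function is finite. For the value function of an optimization problem, the first property gives zero duality gap and the second gives strong duality, in both cases at every feasible parameter.

The two classes differ already on the real line, as the function $-\sqrt{1-x^2}$ on $[-1,1]$ shows [9, Ex. 2.2]. There the defect is removed by replacing two short arcs by their chords. It is natural to ask whether a uniformly small correction always suffices. We show that it does exactly when $\dim X^*\le3$, and that otherwise even a bounded correction may fail to exist.

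The closest results we know are of two kinds. The Brøndsted–Rockafellar theorem [3] gives subgradients on a dense subset of the domain of a proper lower semicontinuous convex function on a Banach space. Azagra [1, Thm. 1] approximates every real convex function on an *open* convex subset of $\mathbb R^n$ uniformly by real analytic convex functions, in every dimension. Our question concerns all the boundary points of the domain at once. There the function may be discontinuous, as $x_1^2/x_2$ is on $\{x_1^2\le x_2\le1\}$ when given the value $0$ at the origin, so continuous approximants are not available. To our knowledge the question has not been considered before. We borrow one device from the polyhedral approximation of norms [2, 4]: a supremum is forced to be attained by giving its terms decreasing weights. A related device is used to glue approximations in [1].

The paper is organized as follows. Section 2 fixes the notation and relates subdifferentiability to piecewise continuity. Section 3 proves the approximation theorem in dimension at most three. In Section 4 we build a family of planar polygonal chains in $\mathbb R^4$, and in Section 5 we show that it yields a counterexample. Section 6 combines both results in general topological vector spaces. Section 7 contains the applications to duality.

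## 2 Subdifferentiability and piecewise continuity

Throughout, $X$ is a separated real topological vector space with topological dual $X^*$. For $h:X\to\overline{\mathbb R}$ we write $\operatorname{dom}h=\{h<+\infty\}$ and $\operatorname{epi}_s h=\{(x,r):h(x)<r\}$. The function $h$ is *evenly convex* if its epigraph is. We denote by $\Delta h$ the smallest evenly convex set containing $\operatorname{dom}h$, by $h^\Gamma$ the supremum of the continuous affine minorants of $h$, and by $\Gamma(X)$ the set of functions with $h=h^\Gamma$. The indicator function of a set $A$ is $i_A$, and $(+\infty)+(-\infty)=+\infty$. We abbreviate lower semicontinuous to lsc. A function given on a subset is extended by $+\infty$.

We shall use two results from [9].

**(A)** [9, Cor. 2.4, Cor. 3.3, Prop. 3.4] The set $\operatorname{epi}_s h$ is evenly convex if and only if $h$ is evenly convex and subdifferentiable at every point of $h^{-1}(\mathbb R)$.

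**(B)** [9, Thm. 4.1] The function $h$ is evenly convex if and only if $h=h^\Gamma+i_{\Delta h}$. In particular, every member of $\Gamma(X)$ is evenly convex.

A real function on $A\subset\mathbb R^n$ is *piecewise continuous* if $A$ is a countable union of compact sets on each of which the function is continuous. Finite sums and maxima preserve this property. In the rest of this section, $D\subset\mathbb R^n$ is nonempty, compact and convex.

**Lemma 2.1.** *If $g:D\to\mathbb R$ is subdifferentiable on $D$, then $g$ is convex, lsc and piecewise continuous.*

*Proof.* The function $g$ is a supremum of affine functions, so it is convex and lsc. Hence the set of points having a subgradient of norm at most $k$ is closed. On this set $g$ is $k$-Lipschitz, and these sets cover $D$. □

The next lemma is an approximate converse. The function $w$ in it need not be lsc.

**Lemma 2.2.** *Let $f:D\to\mathbb R$ be bounded, lsc and convex, and let $w:D\to\mathbb R$ be convex and piecewise continuous, with $f\le w\le f+\varepsilon$ for some $\varepsilon>0$. Then there is $g:D\to\mathbb R$, subdifferentiable on $D$, with $f\le g\le f+2\varepsilon$.*

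*Proof.* Write $D$ as an increasing union of compact sets $D_k$ on which $w$ is continuous, and put $b_k=2^{-k}\varepsilon$. Let $C_k$ be the convex hull of the graph of $w|_{D_k}$ and the set
$$\{(x,r):x\in D,\ f(x)+\varepsilon\le r\le\sup_D f+\varepsilon\}.$$
Then $C_k$ is compact and contained in the epigraph of $w$.

For $y\in D_k$, separate $(y,w(y)-b_{k+1})$ strictly from $C_k$. The separating hyperplane is not vertical, because $(y,w(y))\in C_k$. By compactness of $D_k$, we obtain a finite maximum $p_k$ of affine functions such that
$$p_k\le f+\varepsilon\ \text{ on }D,\qquad w-b_{k+1}<p_k\le w\ \text{ on }D_k.$$
Set $g=\sup_k(p_k+b_k)$ on $D$. Then $w\le g\le f+2\varepsilon$. If $x\in D_k$ and $j>k$, then
$$p_j(x)+b_j\le w(x)+b_{k+1}<p_k(x)+b_k.$$
Thus $g(x)$ is attained by one of the affine minorants defining $g$. □

## 3 Approximation in dimension at most three

Let $n\le3$ and let $D\subset\mathbb R^n$ be nonempty, compact and convex. Denote by $E$ its set of extreme points. Its one-dimensional faces are called *edges*, and $S$ denotes the union of $E$ and the edges.

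The dimension enters only through two facts: *$D$ has at most countably many faces of dimension at least two, and $S$ is closed.* Both are clear if $\dim D\le2$. If $\dim D=3$, they hold because the relative interiors of the two-dimensional faces are disjoint open subsets of the boundary of $D$.

Every nondegenerate segment in $S$ lies in an edge. Every $x\in S\setminus E$ belongs to exactly one edge $e(x)$, and lies in its relative interior.

**Lemma 3.1.** *Let $L\subset D$ be nonempty, compact and convex, and let $0<\theta<1$. There is a piecewise continuous $\gamma:S\to[0,1]$ which is convex on every edge, vanishes on $S\cap L$, and satisfies $\gamma\ge\theta$ on $E\setminus L$.*

*Proof.* Put $d=\operatorname{dist}(\cdot,L)$. Let $Z$ be the union of all segments $[a,x']\subset S$, possibly degenerate, with $a\in L$. For $i\in\mathbb Z$, let $Z_i$ be the union of those with $d(x')\ge\theta^i$. These sets are compact. The $Z_i$ increase with $i$, are empty for large negative $i$, and cover $Z\setminus L$. Define
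$$\gamma=\begin{cases}0&\text{on }S\cap L,\\ \theta^{1-i}d&\text{on }Z_i\setminus(Z_{i-1}\cup L),\\ \theta&\text{on }S\setminus Z.\end{cases}$$
Each piece is a difference of compact sets, so $\gamma$ is piecewise continuous.

Let $x\in Z_i\setminus(Z_{i-1}\cup L)$. Then $d(x)<\theta^{i-1}$, so $\gamma(x)<1$. If $x$ is also extreme, it must be the endpoint $x'$ of its segment, and hence $\gamma(x)\ge\theta$.

It remains to prove convexity on an edge $e$. If $e\cap L=\emptyset$, the relative interior of $e$ misses $Z$. Thus $\gamma=\theta$ there, while $\gamma\ge\theta$ at the endpoints. If $e\cap L\ne\emptyset$, each component of $e\setminus L$ contains an endpoint $z$ of $e$, and $d$ increases towards $z$. Throughout that component the index $i$ is determined by $\theta^i\le d(z)<\theta^{i-1}$. So $\gamma$ vanishes on $e\cap L$ and is a positive multiple of $d$ on each component of $e\setminus L$. It is convex on $e$ in both cases. □

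**Lemma 3.2.** *Let $f:D\to\mathbb R$ be bounded, lsc and convex, and let $\varepsilon>0$. There is a piecewise continuous $w_0:S\setminus E\to\mathbb R$, convex on the relative interior of every edge, with $f\le w_0\le f+\varepsilon$.*

*Proof.* Let $A_k$ be the set of midpoints of segments of length $2/k$ contained in $S$. The $A_k$ are compact and increase to $S\setminus E$. For an affine function $m$, put
$$O_m=\{x\in S\setminus E:\ m<f\text{ on }e(x)\}.$$

The set $O_m\cap A_k$ is open in $A_k$. Indeed, suppose that $x_j\to x$ in $A_k$ and that $f(a_j)\le m(a_j)$ for some $a_j\in e(x_j)$. Along a subsequence, $a_j\to a$ and the edges $e(x_j)$ converge to a segment in $S$ having $x$ in its relative interior. Hence $a\in e(x)$, and $f(a)\le m(a)$.

Put $b_k=2^{-k}\varepsilon$. For $x\in A_k$, the slopes of $f|_{e(x)}$ at $x$ are bounded by $k(\sup_D f-\inf_D f)$. Bounded sets of affine functions are precompact. Consequently there is a finite set $\mathcal M_k$ of affine functions such that every $x\in A_k$ satisfies $x\in O_m$ and $m(x)>f(x)-b_{k+1}$ for some $m\in\mathcal M_k$. Define
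$$w_0(x)=\sup\{m(x)+b_k:\ k\ge1,\ m\in\mathcal M_k,\ x\in O_m\}.$$
This function is convex on the relative interior of each edge, and $w_0\le f+\varepsilon$.

At $x\in A_k$, the index $k$ contributes a value greater than $f(x)+b_{k+1}$, and larger indices contribute less. Hence $w_0\ge f$, and only finitely many affine functions matter on $A_k$. The corresponding sets $O_m$ divide $A_k$ into finitely many $\sigma$-compact pieces, on each of which $w_0$ is continuous. □

**Proposition 3.3.** *Let $f:D\to\mathbb R$ be bounded, lsc and convex. For every $\varepsilon>0$ there is $g:D\to\mathbb R$, subdifferentiable on $D$, with $f\le g\le f+\varepsilon$.*

*Proof.* We may assume that $\min f=0$. Choose an integer $N\ge2$ with $f\le N\varepsilon$. For $0\le j<N$, let $\gamma_j$ be given by Lemma 3.1 for $L=\{f\le j\varepsilon\}$ and $\theta=1-1/N$. Put $w_1=2\varepsilon+\varepsilon\sum_j\gamma_j$. Exactly $\lceil f(x)/\varepsilon\rceil$ of these indices satisfy $j\varepsilon<f(x)$, so
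$$w_1\le f+3\varepsilon\ \text{ on }S,\qquad w_1\ge2\varepsilon+\theta f\ge f+\varepsilon\ \text{ on }E.$$
With $w_0$ from Lemma 3.2, define
$$w=\begin{cases}f&\text{on }D\setminus S,\\ \max\{w_0,w_1\}&\text{on }S\setminus E,\\ w_1&\text{on }E.\end{cases}$$
Then $f\le w\le f+3\varepsilon$.

We check that $w$ is convex. It is convex on the relative interior of each edge. Its upper limit along the edge at an endpoint $z$ is at most $\max\{f(z)+\varepsilon,w_1(z)\}=w(z)$, so it is convex on the whole edge. If a nondegenerate segment in $D$ lies in no edge, its relative interior misses $S$. Then $w=f$ on that relative interior and $w\ge f$ at the endpoints, so $w$ is convex on the segment.

We check that $w$ is piecewise continuous. The set $D\setminus S$ is a countable union of relative interiors of faces, on each of which $f$ is continuous. On $S\setminus E$ the property is clear. Finally, $\{x\in S:w_1(x)\ge f(x)+\varepsilon\}$ contains $E$, and $w=w_1$ on it. This set is $\sigma$-compact, because $w_1$ is piecewise continuous and $f$ is lsc.

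Lemma 2.2 now gives the assertion with $6\varepsilon$ in place of $\varepsilon$. □

**Theorem 3.4.** *Let $n\le3$, let $f$ be a proper lsc convex function on $\mathbb R^n$, and let $\varepsilon>0$. There is an lsc convex function $g$, subdifferentiable on $\operatorname{dom}g=\operatorname{dom}f$, with $f\le g\le f+\varepsilon$.*

*Proof.* Take $x^*$ in the relative interior of $\operatorname{dom}f^*$, and let $Y$ be the linear span of $\operatorname{dom}f^*-x^*$. Since $f=f^{**}$, the function $f-x^*$ factors through the orthogonal projection onto $Y$. Its sublevel sets in $Y$ are compact, since $f^*$ is bounded near $x^*$ in $x^*+Y$. We may therefore assume that $f$ has compact sublevel sets, that $\min f=0$, and that $\varepsilon<1$.

Let $\Phi(s)=s+\varepsilon e^{-s}$, and let $\Phi_k$ be its tangent line at the integer $k\ge0$. The slopes of these lines lie in $(0,1)$ and increase with $k$. Choose $0<\varepsilon_k\le\varepsilon$ smaller than both numbers $\Phi(k\pm1)-\Phi_k(k\pm1)$.

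Proposition 3.3 gives a function $g_k$, subdifferentiable on $K_k=\{f\le k+2\}$, with $f\le g_k\le f+\varepsilon_k$ there. Put $G_k=\Phi_k\circ g_k$. At points of $K_k$ we have
$$G_k<G_{k+1}\ \text{ if }f\ge k+1,\qquad G_k<G_{k-1}\ \text{ if }f\le k-1.$$
Thus, for $x\in\operatorname{dom}f$, the supremum $g(x)=\sup\{G_k(x):x\in K_k\}$ is attained at some $k$ with $|f(x)-k|<1$. Taking $k=\lceil f(x)\rceil$ shows that $g\ge f$. Also $g\le\Phi\circ f+\varepsilon\le f+2\varepsilon$.

On a segment in $\operatorname{dom}f$, the function $f$ is continuous. So $g$ is locally, on that segment, a maximum of finitely many convex functions. Hence $g$ is convex.

Let $g(x)=G_k(x)$ with $f(x)<k+1$. An affine function supporting $G_k$ at $x$ minorizes $g$ on $K_k$. Every segment from $x$ into $\operatorname{dom}f$ starts inside $K_k$, so by convexity this function minorizes $g$ everywhere. Thus $g$ is subdifferentiable, and in particular lsc, at the points of its domain. It is lsc elsewhere because $g\ge f$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. □

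## 4 A family of planar chains in $\mathbb R^4$

For $x\in\mathbb R^4$, write $t(x)=x_1$ and $\pi(x)=(x_1,x_2)$. A *chain* is a nonempty finite subset $F$ of a plane such that $t$ is injective on $F$ and the polygonal line through $\pi(F)$, ordered by $t$, has strictly decreasing slopes. Chains carry labels, so two chains with the same points are not identified. The following notions refer to a given family of chains.

**Definition 4.1.** A *pattern* is a nonempty finite set $T$ of pairs $(v,F)$, where $F$ is a chain and $v\in F$. We write $T_F=\{v:(v,F)\in T\}$.

A *copy* $\sigma$ of $T$ assigns a point $\sigma v$ to each point occurring in $T$, and distinct chains $\sigma F$ to the chains occurring in $T$, so that $\sigma v\in\sigma F$ whenever $(v,F)\in T$. The resulting pattern is $\sigma T$, and $\|\sigma\|=\max_v|\sigma v-v|$. A property holds *for close copies* if it holds whenever $\|\sigma\|$ is small enough.

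A *site* is a tuple $(T,F,a,b,y)$ in which $T$ is a pattern, $a$ and $b$ are consecutive points of $T_F$ with $t(a)<t(b)$, and $y$ is a point of the open segment $(a,b)$ with $|t(y)|<1$.

Copies can be restricted to subpatterns and composed, and $\|\tau\sigma\|\le\|\tau\|+\|\sigma\|$. Put
$$\Lambda=\{x\in\mathbb R^4:\ x_4\ge1+|x_1|+|x_2|+|x_3|\}.$$

**Proposition 4.2.** *There exist a countable family of chains, with union $V\subset(-3,3)^4$, and an lsc convex function $f_0:\mathbb R^4\to[0,+\infty]$ with the following properties, where $K=\overline{\operatorname{co}}\,V$.*

*(i) The family contains $F_0=\{a_0,b_0\}$, where $a_0=(-2,0,0,0)$ and $b_0=(2,0,0,0)$.*

*(ii) One has $f_0\le1$ on $K$ and $f_0=0$ on $\Lambda$. For $v\in V$, one has $f_0(v)=1$ if $|t(v)|<1$ and $f_0(v)=0$ if $|t(v)|>1$.*

*(iii) For every site $(T,F,a,b,y)$ and every $\delta>0$, there are a copy $\sigma$ of $T$ with $\|\sigma\|<\delta$ and a point $z\in\sigma F$, not occurring in $\sigma T$, with $|z-y|<\delta$.*

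*(iv) Suppose that $(z,F)$ is the only pair of $T$ in which $z$ occurs. For every $\delta>0$, there are copies $\sigma_1,\sigma_2$ of $T$ with $\|\sigma_i\|<\delta$ such that $\sigma_1z=\sigma_2z$ and $\sigma_2F$ does not occur in $\sigma_1T$.*

*Proof.* We build an increasing sequence of finite families of chains, together with increasing finite sets $\Psi$ of affine functions. Each chain $F$ comes with affine functions
$$\chi_F=x_3-\alpha_F(x_1,x_2),\qquad\phi_F=x_4-\beta_F(x_1,x_2,x_3).$$
The map $\pi$ sends the plane $P_F=\{\chi_F=\phi_F=0\}$ bijectively onto $\mathbb R^2$. We maintain four conditions.

(S1) $F\subset P_F$, and the four coefficients of $\beta_F$ have modulus less than $1/2$.

(S2) $\phi_F>0$ at every point of the family that is not in $F$.

(S3) No point belongs to three chains. If distinct chains $F,G$ share a point $v$, then $P_F\cap P_G=\{v\}$.

(S4) All points lie in $(-3,3)^4$ and have $|t|\ne1$. Every $\psi\in\Psi$ is less than $1$ at all points, and is negative on $\Lambda$ and at the points with $|t|>1$.

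We start with $F_0$, $\chi_{F_0}=x_3$, $\phi_{F_0}=x_4$ and $\Psi=\emptyset$. Given affine functions $\lambda_F,\mu_F$ of $\pi(x)$ and a small $s>0$, define
$$P_F(s)=\{\chi_F=s\lambda_F,\ \phi_F=s^2\mu_F\},$$
$$\chi_{F'}=\chi_F-s\lambda_F,\qquad\phi_{F'}=\phi_F-s^2\mu_F-2s\chi_{F'}.$$
Then $P_{F'}=P_F(s)$.

*Adding a copy of a pattern $T$.* Take $\lambda_F=\mu_F=1$ for all chains. For a point $v$ occurring in $T$ and a chain $F\ni v$, put $s_{v,F}=s$ if $(v,F)\in T$, and $s_{v,F}=2s$ otherwise.

If $v$ lies in only one chain $F$, let $v'$ be the point of $P_F(s_{v,F})$ with $\pi(v')=\pi(v)$. If $v$ lies in two chains $F,G$, let $v'$ be the intersection point of $P_F(s_{v,F})$ and $P_G(s_{v,G})$. This point exists and is unique by (S3), since the planes are transversal in $\mathbb R^4$. For each $F$ occurring in $T$, add the chain $F'=\{v':(v,F)\in T\}$.

As $s\to0$ we have $v'\to v$, so strict inequalities and transversality persist. The only cases of (S2) not covered by continuity are those with $v\in F$, and for them
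$$\phi_F(v')=s_{v,F}^2,\qquad\phi_{F'}(v)=s^2,\qquad\phi_{F'}(v')=(s_{v,F}-s)^2.$$
The first two numbers are positive. The third is positive unless $v'\in F'$. Hence (S1)–(S4) hold for small $s$.

*Meeting a requirement of type (iii).* Choose $w\in P_F$ with $\pi(w)$ slightly above $\pi(y)$, so that $T_F\cup\{w\}$ is a chain and $w$ is not a point of the family. For $G\ne F$, the function $\phi_G$ is nonnegative at $a$ and $b$ and does not vanish at both. Thus $\phi_G(w)>0$ if $w$ is close to $y$. Likewise $\psi(w)<1$ for $\psi\in\Psi$, $w\in(-3,3)^4$ and $|t(w)|<1$. Perform the preceding construction, and include in $F'$ the point $z\in P_F(s)$ with $\pi(z)=\pi(w)$. The same verification applies.

*Meeting a requirement of type (iv).* First add a copy $\sigma_1$ as above, and rename $\sigma_1T,\sigma_1z,\sigma_1F$ as $T,z,F$. Now $T$ contains every incidence of the family involving one of its points or chains, and $z$ belongs only to $F$.

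Since $\pi(z)$ is a vertex of $\operatorname{co}\pi(F)$, we can choose linearly independent $\lambda_F,\mu_F$ that vanish at $z$ and satisfy $0<\mu_F<2\lambda_F$ on $F\setminus\{z\}$. For the other chains keep $\lambda_G=\mu_G=1$. Add a second copy by the same rule, in which the case $s_{v,G}=2s$ no longer arises. Then $z'=z$ and $P_F\cap P_{F'}=\{z\}$. For $v\in F\setminus\{z\}$ and small $s$,
$$\phi_F(v')=s^2\mu_F(v')>0,\qquad\phi_{F'}(v)=s^2(2\lambda_F-\mu_F)(v)>0.$$
The remaining checks are unchanged. Let $\sigma_2$ be the composition of the two copies.

*Enlarging $\Psi$.* At stage $k$, do the following for each point $v$ with $|t(v)|<1$. Choose a chain $F\ni v$ and an affine function $\lambda$ of $\pi(x)$ that vanishes at $v$ and is positive on $F\setminus\{v\}$. For small $\kappa>0$, the function $\phi_F+\kappa\lambda$ is positive at all other points of the family, by (S2). It is at least $1/2$ on $\Lambda$, by (S1). Add to $\Psi$ the function
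$$\psi=1-1/k-M(\phi_F+\kappa\lambda),$$
with $M$ so large that $\psi$ is negative on $\Lambda$ and at all points other than $v$.

In (iii) and (iv) it suffices to consider rational $\delta$, and points $y$ that are rational convex combinations of $a$ and $b$. Each finite stage therefore creates countably many requirements, and a diagonal enumeration meets all of them. Finally, let $f_0$ be the supremum of $0$ and all the functions ever added to $\Psi$. Property (ii) follows from (S4) and the values $\psi(v)=1-1/k$. □

## 5 Failure of approximation in dimension four

We keep the family, the set $K$ and the function $f_0$ of Proposition 4.2. Until Theorem 5.5, we fix a bounded function $g:K\to\mathbb R$ that is subdifferentiable on $K$.

The first tool bounds $g$ from above at the copies of a point $z\in F$ without imposing any further condition on $F$. Its existence rests on property (iv).

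**Definition 5.1.** Let $z\in F$ and $\eta>0$. A pattern $C$ is an *$\eta$-pin* for $(z,F)$ if $z$ occurs in $C$, the chain $F$ does not occur in $C$, and for some $\eta'<\eta$ one has
$$g(\sigma z)\le g(z)+\eta'\quad\text{for close copies }\sigma\text{ of }C.$$
If such a pattern exists, $z$ is *$\eta$-pinned in $F$*.

**Lemma 5.2.** *(i) If $C$ is an $\eta$-pin for $(z,F)$, then $\sigma C$ is an $\eta$-pin for $(\sigma z,\sigma F)$ for close copies $\sigma$ of $C\cup\{(z,F)\}$.*

*(ii) For every site $(T,F,a,b,y)$ and every $\eta>0$, there are a copy $\sigma$ of $T$ with $\|\sigma\|<\eta$ and a point $z$, $\eta$-pinned in $\sigma F$, with $|z-y|<\eta$.*

*Proof.* (i) Close copies satisfy $g(\sigma z)>g(z)-(\eta-\eta')/2$, because $g$ is lsc. The assertion follows by composing copies.

(ii) Take $\sigma$ and $z$ from Proposition 4.2(iii) with $\delta=\eta/2$, and put $T_1=\sigma T\cup\{(z,\sigma F)\}$. Choose $\rho<\eta/2$ so small that the copies $\tau$ of $T_1$ with $\|\tau\|<\rho$ are injective on points. Let $m$ be the supremum of $g(\tau z)$ over these copies, and fix one with $g(\tau z)>m-\eta/2$.

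Apply Proposition 4.2(iv) to $\tau T_1$ and $\tau z$. We can take $\sigma_1,\sigma_2$ so close that $\|\sigma_i\tau\|<\rho$ and that $z'=\sigma_1\tau z=\sigma_2\tau z$ satisfies $g(z')>m-\eta/2$. Every close copy of $\sigma_1\tau T_1$ sends $z'$ to a point where $g\le m$. Hence $\sigma_1\tau T_1$ is an $\eta$-pin for $(z',\sigma_2\tau\sigma F)$. The copy $\sigma_2\tau\sigma$ and the point $z'$ are as required. □

We regard an affine function of $t$ also as a function on $\mathbb R^4$.

**Definition 5.3.** Let $(T,F,a,b,y)$ be a site and let $\ell$ be an affine function of $t$. A *witness of precision $\delta$* for $\ell$ is a triple $(\sigma,p,q)$ such that $\sigma$ is a copy of $T$ with $\|\sigma\|<\delta$, the points $p,q$ are $\delta$-pinned in $\sigma F$ and at distance less than $\delta$ from $y$, and
$$g>\ell-\delta\ \text{ on }[\sigma a,p]\cup[q,\sigma b],\qquad g<\ell+\delta\ \text{ at }p\text{ and }q.$$
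The function $\ell$ is a *tangent* of the site if it has witnesses of every precision. The site is *tame* if it has a tangent.

To prove tameness, it suffices to find for each small $\delta$ some $\ell_\delta$ with a witness of precision $\delta$. Indeed, as $\delta\to0$, the functions $\ell_\delta$ are bounded above at $\sigma a$ and $\sigma b$, and bounded below at $q$. They therefore form a bounded family, and any cluster point is a tangent.

If $\ell$ is a tangent, then along witnesses whose precision tends to zero,
$$\ell(y)=\lim g(q)\ge g(y),\qquad\ell(a)\le\liminf g(\sigma a),\qquad\ell(b)\le\liminf g(\sigma b).\tag{1}$$

**Proposition 5.4.** *Every site is tame.*

*Proof.* Suppose not, and let $W\subset K$ be the set of points $y$ that occur as the last entry of a site which is not tame. By Lemma 2.1 and Baire's theorem, $g|_{\overline W}$ is continuous on a nonempty relatively open subset of $\overline W$. Hence we can fix a site $(T,F,a,b,y)$, not tame, such that $g|_W$ is continuous at $y$.

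We shall see that $g$ jumps upwards at the pinned points near $y$. Sites at the higher level must then be tame, and we use them to make the fixed site tame.

*Step 1: the jump.* There is $c>0$ such that
$$g(z)\ge g(y)+c\quad\text{if }\|\sigma\|<c,\ |z-y|<c,\text{ and }z\text{ is }c\text{-pinned in }\sigma F,\tag{2}$$
where $\sigma$ ranges over the copies of $T$. Otherwise, let $\ell$ be an affine function of $t$ supporting $g|_{[a,b]}$ at $y$. Given $\delta>0$, we have $g>\ell-\delta$ on a convex neighborhood of $[a,b]$. A pair $(\sigma,z)$ violating (2) for a small enough $c$ then gives a witness $(\sigma,z,z)$ of precision $\delta$. So the site would be tame.

*Step 2: an almost minimal pinned point.* Fix $\delta\in(0,c)$. We shall find a witness of precision $\delta$ for some affine function, which will give the contradiction. Choose $r\in(0,\delta)$ so that $3r$ is smaller than all gaps between the values of $t$ on $T_F\cup\{y\}$, and so that the open convex set
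$$U=\{x:\operatorname{dist}(x,[a,b])<r,\ |t(x)-t(y)|<r\}$$
satisfies
$$U\subset\{|x-y|<\delta\}\cap\{|t|<1\},\qquad g<g(y)+c/2\ \text{ on }W\cap U.\tag{3}$$
Choose $M$ with $Mr^2/4>\sup_Kg-\inf_Kg+1$. Let $d>0$ be small and put $\eta=d^2$. Constants in $O(\cdot)$ will not depend on $d$.

Call $(\sigma,z)$ *admissible* if $\sigma$ is a copy of $T$ with $\|\sigma\|<r$, and $z\in U$ is $\eta$-pinned in $\sigma F$. Set
$$m=\inf\{g(z)+M(t(z)-t(y))^2:\ (\sigma,z)\text{ admissible}\}.$$
By Lemma 5.2(ii), $m\le\sup_Kg$. Choose an admissible pair $(\sigma_0,z_0)$ whose value is less than $m+\eta$, and write $t_0=t(z_0)$. The choice of $M$ gives $|t_0-t(y)|<r/2$. Define
$$L(t)=m-M(t-t(y))^2+M(t-t_0)^2,\qquad u=g-L.$$
The function $L$ is affine, with slope of modulus at most $Mr$, and $0\le u(z_0)<\eta$. In particular $u=O(1)$ on $K$.

Put $U_d=\{x\in U:|t(x)-t_0|<4d\}$, where $4d<r/2$. The definition of $m$ gives
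$$u(z)\ge-16M\eta\quad\text{if }(\sigma,z)\text{ is admissible and }z\in U_d.\tag{4}$$
By (2), $L\ge g(y)+c-O(d)$ on $U_d$. Together with (3), this shows that for small $d$:
$$\text{every site with last entry }y'\in U_d\text{ and }u(y')>-d\text{ is tame}.\tag{5}$$

*Step 3: moving to one side.* We prove the following claim, with a constant $B$ independent of $d$.

*Claim. Let $(\sigma,z)$ be admissible, with $|t(z)-t_0|<d$ and $u(z)<3\eta$. Let $T'$ be a pattern containing $\sigma T$, the pair $(z,\sigma F)$ and an $\eta$-pin for that pair. Assume that $z$ and $\sigma b$ are consecutive in $T'_{\sigma F}$. For every $\rho>0$, there are a copy $\tau$ of $T'$ with $\|\tau\|<\rho$ and a point $q$ such that $(\tau\sigma,q)$ is admissible and*
$$t(q)>t(\tau z),\qquad u(q)\le Bd,\qquad u\ge-Bd\ \text{ on }[q,\tau\sigma b].$$

Use the coordinate $s=t-t(z)$. By (4) and lower semicontinuity, there is $y_1\in(z,\sigma b)$ with $s_1=s(y_1)<d$ and $u(y_1)>-d$. Decrease $\rho$ so that $\rho<s_1/2$, $\rho+\|\sigma\|<r$, and copies with $\|\tau\|<\rho$ preserve the order of $T'_{\sigma F}$. Such copies satisfy $s(\tau\sigma b)>r$.

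We construct tame sites
$$(T_j,\ \tau_j\sigma F,\ \tilde z_j,\ \tau_j\sigma b,\ y_j),$$
where $\tau_j$ is a copy of $T'$ with $\|\tau_j\|<\rho$, $T_j\supset\tau_jT'$, $y_j\in U_d$, and $s_1\le s_j:=s(y_j)<5d/2$. Each site will have a tangent $L+\ell_j$, with $\ell_j$ written as a function of $s$, such that
$$\ell_j(0)\le(9-5\cdot2^{1-j})\eta.\tag{6}$$

The first site is $(T',\sigma F,z,\sigma b,y_1)$, with $\tau_1$ the identity. It is tame by (5). By (1) and the pin for $z$, we have $\ell_1(0)\le u(z)+\eta<4\eta$, which is (6).

At any of these sites, witnesses of small precision give admissible pairs whose points lie in $U_d$. Thus (1) and (4) yield $\ell_j(s_j)\ge-16M\eta$. Combining this with (6), we get
$$\ell_j(s)\ge-(16M+9)\,\eta\,s/s_j\qquad(s\ge s_j).\tag{7}$$

Suppose that $s_j<d$, and put $\eta_j=2^{-j}\eta$. Choose a witness $(\tau,p,q)$ for $L+\ell_j$, of precision less than $\min\{\eta_j,s_j/4\}$, such that $q\in U_d$ and $\|\tau\tau_j\|<\rho$. Set $\tau_{j+1}=\tau\tau_j$ and $\tilde z_{j+1}=q$. Let $T_{j+1}$ consist of $\tau_{j+1}T'$, the pair $(q,\tau_{j+1}\sigma F)$ and an $\eta_j$-pin for this pair.

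The pin does not involve the chain $\tau_{j+1}\sigma F$, and $s(q)>\rho$. Therefore $q$ and $\tau_{j+1}\sigma b$ are consecutive on this chain in $T_{j+1}$. Let $y_{j+1}$ be the point of the segment joining them for which
$$s_{j+1}=2s(q)\in(3s_j/2,\ 5s_j/2).$$
This point lies in $U_d$, because the $r$-neighborhood of $[a,b]$ is convex. By the witness inequalities and (7),
$$u(y_{j+1})>\ell_j(s_{j+1})-\eta_j\ge-O(\eta)>-d.$$
So the new site is tame by (5). For its tangent $L+\ell_{j+1}$, formula (1) and the new pin give
$$\ell_{j+1}(2s(q))>\ell_j(2s(q))-\eta_j,$$
$$\ell_{j+1}(s(q))\le u(q)+\eta_j<\ell_j(s(q))+2\eta_j.$$
Subtracting the first inequality from twice the second gives $\ell_{j+1}(0)<\ell_j(0)+5\eta_j$. This proves (6) for $j+1$.

The numbers $s_j$ grow geometrically, so after finitely many steps $d\le s_j<5d/2$. Then (7) gives $\ell_j\ge-O(d)$ on $[s_j,6]$, and all points of $K$ have $s\le6$. On the other hand, $\ell_j(0)\le9\eta$, while (1) gives $\ell_j\le O(1)$ at $s(\tau_j\sigma b)>r$. Interpolating, we obtain $\ell_j(s_j)\le O(d)$. A witness of small enough precision at this last site, with its copy composed with $\tau_j$, proves the claim.

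*Step 4: moving to both sides.* Apply the claim to $(\sigma_0,z_0)$, with $T'$ consisting of $\sigma_0T$, the pair $(z_0,\sigma_0F)$ and an $\eta$-pin for it. We obtain $\tau$ and $q$. If $\rho$ is small, Lemma 5.2(i) and the pin show that $(\sigma_1,z_1)=(\tau\sigma_0,\tau z_0)$ is admissible, with $|t(z_1)-t_0|<d$ and $u(z_1)<3\eta$.

Let $T''$ consist of $\tau T'$, the pair $(q,\sigma_1F)$ and an $\eta$-pin for this pair. Since $t(q)>t(z_1)$, the points $\sigma_1a$ and $z_1$ are consecutive in $T''_{\sigma_1F}$. The claim holds equally with left and right interchanged, and we apply that version to $(\sigma_1,z_1)$ and $T''$. It gives an arbitrarily close copy $\tau'$ of $T''$ and an admissible pair $(\tau'\sigma_1,p)$ with
$$u(p)\le Bd,\qquad u\ge-Bd\ \text{ on }[\tau'\sigma_1a,p].$$
If $\tau'$ is close enough, then $(\tau'\sigma_1,\tau'q)$ is admissible too, and
$$u(\tau'q)<Bd+\eta,\qquad u>-Bd-\eta\ \text{ on }[\tau'q,\tau'\sigma_1b].$$
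Here the upper bound comes from the pin, and the lower bound from lower semicontinuity and compactness of the segment.

For small $d$, the triple $(\tau'\sigma_1,p,\tau'q)$ is thus a witness of precision $\delta$ for $L$. Since $\delta\in(0,c)$ was arbitrary, the fixed site is tame, a contradiction. □

**Theorem 5.5.** *If $g:K\to\mathbb R$ is subdifferentiable on $K$, then $\sup_K|g-f_0|\ge1/2$.*

*Proof.* We may assume that $\theta=\sup_K|g-f_0|$ is finite, so that $g$ is bounded. Consider the site formed by the pattern $\{(a_0,F_0),(b_0,F_0)\}$, its two points, and their midpoint $y=0$. By Proposition 5.4 it has a tangent $\ell$. Formula (1) and Proposition 4.2(ii) give
$$\ell(a_0)\le\theta,\qquad\ell(b_0)\le\theta,\qquad\ell(0)\ge1-\theta.$$
As $\ell$ is affine, $1-\theta\le\theta$. □

**Remark 5.1.** Since $0\le f_0\le1$ on $K$, the bound is attained by the constant $1/2$. No function that is subdifferentiable on $K$ approximates $f_0$ better than a constant does.

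**Corollary 5.6.** *There is a proper lsc convex function $f_\infty$ on $\mathbb R^4$ such that no function $g$ with $f_\infty-N\le g\le f_\infty+N$, for a real number $N$, is subdifferentiable on its whole domain.*

*Proof.* The affine maps
$$A_m(x)=(x_1,\ x_2,\ x_3-m,\ x_4-2mx_3+m^2)$$
satisfy $A_mA_{m'}=A_{m+m'}$. If $|m|\ge10$, then $A_m(K)\subset\Lambda$, because $K\subset[-3,3]^4$ and $m^2-6|m|-3\ge10+|m|$.

Put $f_\infty=\sum_{k\ge1}k\,f_0\circ A_{10k}$. This function is lsc and convex. Since $f_0$ vanishes on $\Lambda$, we have $f_\infty\circ A_{-10k}=kf_0$ on $K$. If a function $g$ as in the statement were subdifferentiable on its domain, the restriction of $k^{-1}g\circ A_{-10k}$ to $K$ would contradict Theorem 5.5 for $k>2N$. □

## 6 Uniform approximation in general topological vector spaces

We can now answer the question posed in the introduction. Local convexity of $X$ is not needed.

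**Theorem 6.1.** *For a separated real topological vector space $X$, the following statements are equivalent:*

*(i) $\dim X^*\le3$.*

*(ii) For every evenly convex $h:X\to\overline{\mathbb R}$ and every $\varepsilon>0$, there is a function $g$ with evenly convex strict epigraph such that $h\le g\le h+\varepsilon$.*

*(iii) For every proper $h\in\Gamma(X)$, there are a real number $N$ and a function $g$ with evenly convex strict epigraph such that $h-N\le g\le h+N$.*

*Proof.* (i) ⇒ (ii) By (B), $h=h^\Gamma+i_{\Delta h}$. If $h^\Gamma$ is identically $+\infty$ or identically $-\infty$, then $\operatorname{epi}_s h=\Delta h\times\mathbb R$, and we take $g=h$.

Otherwise $h^\Gamma$ is proper. A basis of $X^*$ defines a continuous linear surjection $A:X\to\mathbb R^n$, with $n\le3$, through which every continuous affine function factors. Hence $h^\Gamma=f\circ A$ for a proper lsc convex function $f$.

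Let $g_0$ approximate $f$ as in Theorem 3.4. Then $g_0\circ A$ belongs to $\Gamma(X)$ and is subdifferentiable on its domain. By (A) and (B), its strict epigraph is evenly convex. Put $g=g_0\circ A+i_{\Delta h}$. Then $h\le g\le h+\varepsilon$, and
$$\operatorname{epi}_s g=\operatorname{epi}_s(g_0\circ A)\cap(\Delta h\times\mathbb R)$$
is evenly convex.

(ii) ⇒ (iii) This follows from (B).

(iii) ⇒ (i) Suppose that $\dim X^*\ge4$. There is a continuous linear surjection $A:X\to\mathbb R^4$, and it has a linear right inverse $R$. The function $h=f_\infty\circ A$ is proper and belongs to $\Gamma(X)$. If $g$ is as in (iii), then $g$ is subdifferentiable on its domain by (A). So is $g\circ R$, which contradicts Corollary 5.6. □

## 7 Application to perturbational duality

Let $Y$ be a nonempty set and let $H:Y\times X\to\overline{\mathbb R}$ be a perturbation function, with value function $h(x)=\inf_{y\in Y}H(y,x)$. The dual problem at the parameter $x$ has value $h^\Gamma(x)$; see [6] and [9, Sect. 6]. *Strong duality* at $x$ means that the two values agree and the dual value is attained. It holds automatically if $h(x)=-\infty$. If $h(x)\in\mathbb R$, it is equivalent to $\partial h(x)\ne\emptyset$.

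By [9, Cor. 2.5], $h$ is evenly convex whenever the projection of the epigraph of $H$ onto $X\times\mathbb R$ is evenly convex. This is the hypothesis of the zero duality gap theorem [9, Thm. 6.1].

**Corollary 7.1.** *(i) Assume that $\dim X^*\le3$ and that $h$ is evenly convex. For every $\varepsilon>0$ there is a function $\xi:X\to[0,\varepsilon]$ such that the perturbation function $H(y,x)+\xi(x)$ has strong duality at every $x\in\operatorname{dom}h$.*

*(ii) If $\dim X^*\ge4$, there is a perturbation function $H$ with proper value function $h\in\Gamma(X)$, hence with zero duality gap at every parameter, such that for every bounded $\xi:Y\times X\to\mathbb R$, strong duality for $H+\xi$ fails at some $x\in\operatorname{dom}h$.*

*Proof.* (i) Take $g$ from Theorem 6.1(ii). Put $\xi=g-h$ on $h^{-1}(\mathbb R)$ and $\xi=0$ elsewhere. The new value function is $g$, and (A) applies.

(ii) Let $Y$ be a singleton and let $H=f_\infty\circ A$, with $A$ and $R$ as in the proof of Theorem 6.1. Apply Corollary 5.6 to the composition of the new value function with $R$. □

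By conjugation we also obtain a variational principle in which one perturbation serves all linear tilts. For simultaneous perturbed minimization of a convergent sequence of functions, compare [8].

**Corollary 7.2.** *(i) Let $\varphi$ be a proper lsc convex function on $\mathbb R^n$, with $n\le3$, and let $\varepsilon>0$. There is an lsc convex function $\psi$ with $\varphi-\varepsilon\le\psi\le\varphi$ such that $\psi-\langle x,\cdot\rangle$ attains its infimum for every $x$ for which it is bounded below.*

*(ii) There is a Lipschitz convex function $\varphi$ on $\mathbb R^4$ such that, for every $\psi:\mathbb R^4\to\mathbb R$ with $\sup|\psi-\varphi|<1/2$, some function $\psi-\langle x,\cdot\rangle$ is bounded below and has no minimizer.*

*Proof.* (i) Apply Theorem 3.4 to $\varphi^*$ to obtain $g$, and put $\psi=g^*$. The tilt by $x$ is bounded below exactly when $x\in\operatorname{dom}g$, and its minimizers are the elements of $\partial g(x)$.

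(ii) Put $\varphi=(f_0+i_K)^*$, which is Lipschitz because $K$ is bounded. For $\psi$ as stated, $\operatorname{dom}\psi^*=K$ and $\sup_K|\psi^*-f_0|<1/2$. By Theorem 5.5, $\partial\psi^*(x)=\emptyset$ for some $x\in K$. The tilt by this $x$ is bounded below, and any minimizer would belong to $\partial\psi^*(x)$. □

## References

[1] Azagra, D.: Global and fine approximation of convex functions. Proc. London Math. Soc. 107, 799–824 (2013)

[2] Bible, V., Smith, R.J.: Smooth and polyhedral approximation in Banach spaces. J. Math. Anal. Appl. 435, 1262–1272 (2016)

[3] Brøndsted, A., Rockafellar, R.T.: On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16, 605–611 (1965)

[4] Deville, R., Fonf, V., Hájek, P.: Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces. Israel J. Math. 105, 139–154 (1998)

[5] Fenchel, W.: A remark on convex sets and polarity. Comm. Sém. Math. Univ. Lund, Tome Supplémentaire, 82–89 (1952)

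[6] Rockafellar, R.T.: Conjugate Duality and Optimization. SIAM, Philadelphia (1974)

[7] Rodríguez, M.M.L., Vicente-Pérez, J.: On evenly convex functions. J. Convex Anal. 18, 721–736 (2011)

[8] Topalova, H., Zlateva, N.: Simultaneous perturbed minimization of a convergent sequence of functions. arXiv:2310.19749 (2023)

[9] Vicente-Pérez, J., Volle, M.: Even convexity, subdifferentiability, and Γ-regularization in general topological vector spaces. J. Math. Anal. Appl. DOI 10.1016/j.jmaa.2015.04.051 (2015)
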